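\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EFPO}{\textsc{EF-PO Existence}}
\newcommand{\Sig}{\Sigma_2^p}
\newcommand{\problem}[3]{\begin{center}\fbox{\parbox{0.9\textwidth}{\textsc{#1}\smallskip\\
\emph{Input:} #2\\ \emph{Question:} #3}}\end{center}}

\title{The Complexity of Fair and Efficient Allocation of\\ Two Divisible Goods under Non-Linear Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider homogeneous divisible goods and agents whose valuations are additive across goods but non-linear in the amount of each good.
Aziz, He, Lu and Zhou showed that the existence of an envy-free (EF) and Pareto optimal (PO) allocation can be decided in polynomial time for one good and is NP-hard to decide for three, and they left the case of two goods open.
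We prove that the two-good problem is $\Sig$-complete, even for one-breakpoint piecewise-constant valuations.
We then determine when the hardness depends on large numbers.
If supplies and breakpoints are written in unary, the problem with two goods and one-breakpoint piecewise-constant valuations is solvable in polynomial time, whereas a third good or a second breakpoint makes it NP-complete.
Finally, we show that an arbitrarily small departure from linearity suffices for hardness.
For every $\varepsilon>0$, the two-good problem with numbers in binary is $\Sig$-complete for continuous, strictly increasing piecewise-linear valuations with all slopes in $[1-\varepsilon,1+\varepsilon]$, even if every valuation of the second good is concave.
\end{abstract}

\section{Introduction}

Two basic demands on a division of resources are that nobody prefers someone else's share and that nobody can be made better off at no cost to the others.
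For divisible goods and continuous, strictly increasing, concave valuations, these demands never conflict: a competitive equilibrium from equal incomes is both \emph{envy-free (EF)} and \emph{Pareto optimal (PO)}~\cite{Varian}.

Many valuations are not concave.
A job may need a minimum amount of memory before it can run at all, and an event may need a minimum amount of floor space.
Aziz, He, Lu and Zhou~\cite{AHLZ} studied such situations in a model where each agent has a non-decreasing valuation for the amount of each good and adds up her values over the goods.
Their central example is the \emph{one-breakpoint piecewise-constant} valuation, which jumps from zero to its full value at a threshold.
An EF and PO allocation may now fail to exist.
They gave a polynomial-time test of existence for a single good with piecewise-linear valuations, proved NP-hardness for three goods, and asked about the complexity for exactly two goods.

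Their reduction starts from \textsc{Partition}, so it leaves room for positive results even with three goods.
The problem might lie in NP for any fixed number of goods, in which case it could be handed to an integer programming solver.
It might also be easy when thresholds are reported with limited precision, or when valuations are close to linear.

\emph{How far beyond a single good can the existence of an EF and PO allocation be decided efficiently?}

\subsection{Our Contributions}

We settle the two-good case and examine each of these possibilities; see Table~\ref{tab:results}.

\begin{table}[t]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Valuations & Goods & Binary encoding & Unary encoding\\
\midrule
piecewise-constant & $1$ & P \cite{AHLZ} & P \cite{AHLZ}\\
\quad with one breakpoint & $2$ & $\Sig$-complete (Thm.~\ref{thm:two}) & P (Thm.~\ref{thm:alg})\\
\quad with one breakpoint & fixed $m\ge3$ & $\Sig$-complete (Thm.~\ref{thm:two}) & NP-complete (Thm.~\ref{thm:strong})\\
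\quad with at most two & fixed $m\ge2$ & $\Sig$-complete (Thm.~\ref{thm:two}) & NP-complete (Thm.~\ref{thm:strong})\\
nearly linear & $2$ & $\Sig$-complete (Thm.~\ref{thm:linear}) & not studied\\
\bottomrule
\end{tabular}
\caption{The complexity of deciding whether an EF and PO allocation exists. The number of agents is part of the input. For $m\ge3$, NP-hardness under binary encoding was shown in~\cite{AHLZ}.}
\label{tab:results}
\end{table}

In Section~\ref{sec:two}, we show that the second good takes the problem from P to $\Sig$-complete, even for one-breakpoint valuations.
Unless the polynomial hierarchy collapses to NP, the problem therefore has no polynomial-time translation into satisfiability or mixed-integer linear feasibility.
We complement this with a pseudo-polynomial algorithm for two goods and one-breakpoint valuations.
There can be exponentially many envy-free utility vectors even in this case, and the algorithm uses an exchange argument to search them all for one that is undominated.

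In Section~\ref{sec:strong}, we show that the algorithm extends to neither three goods nor two breakpoints, unless $\mathrm P=\mathrm{NP}$.
Thus, for one-breakpoint valuations, hardness begins at two goods and strong NP-hardness begins at three.

In Section~\ref{sec:linear}, we prove $\Sig$-completeness for two goods and continuous piecewise-linear valuations whose slopes are all within $\varepsilon$ of~$1$, with the valuations of the second good concave.
In this class, an EF and PO allocation always exists if either good is removed (split the other equally), or if the valuations of the first good are concave too.

\subsection{Related Work}

For indivisible goods, the existence of an EF and PO allocation is $\Sig$-complete under logically represented preferences~\cite{BouveretLang} and under additive valuations~\cite{deKeijzer}.
Bu and Tao~\cite{BuTao} recently extended the latter result to a constant number of agents and, separately, to three item values.
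Indivisible goods with additive valuations are a special case of the present model.
However, these reductions need a growing number of goods, since a fixed number of indivisible goods admits only polynomially many allocations.

That non-convex preferences can make EF and PO incompatible goes back to Varian~\cite{Varian}.
Lotteries restore compatibility ex ante~\cite{ColeTao,CHR}, and Caragiannis et al.~\cite{CGPS} studied lotteries for homogeneous divisible goods with non-linear valuations.
We consider deterministic allocations only.

Several of our tools have earlier sources.
Agents with the same threshold for two goods encode numbers in the reduction of Aziz et al.~\cite{AHLZ}, and we use them for the same purpose.
Our $\Sig$-hardness proofs start from a problem of Eggermont and Woeginger~\cite{EW}.
Caprara et al.~\cite{CCLW} applied that problem to bilevel knapsack problems, for which they also contrasted binary and unary encodings; we borrow their idea of encoding \textsc{Vertex Cover} by a Sidon sequence.
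Dynamic programming over the down-closed sets of a two-dimensional order appears in the work of Kolliopoulos and Steiner~\cite{KS} on partially ordered knapsack.
The two-agent gadget in Section~\ref{sec:linear} is modelled on Scitovsky's reversal of the compensation test~\cite{Scitovsky}.

\section{Preliminaries}

Write $[t]=\{1,\dots,t\}$.
There are $n$ agents and $m$ goods $g_1,\dots,g_m$, and good $g_k$ has supply $K_k>0$.
The normalization $K_k=1$ of~\cite{AHLZ} is obtained by a change of units.
Agent~$i$ has a non-decreasing valuation $v_i(g_k,\cdot)$ for each good, with $v_i(g_k,0)=0$.
She values a bundle $x=(x_1,\dots,x_m)$ at $v_i(x)=\sum_k v_i(g_k,x_k)$.
An \emph{allocation} $A=(A_1,\dots,A_n)$ distributes the whole supply of every good, and a \emph{partial allocation} distributes at most the supply.

\begin{definition}[EF and PO]
A (partial) allocation $A$ is \emph{EF} if $v_i(A_i)\ge v_i(A_j)$ for all $i,j$.
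It is \emph{PO} if no allocation \emph{dominates} it, that is, gives every agent at least her utility in~$A$ and some agent more.
\end{definition}

By monotonicity, being dominated by a partial allocation also rules out PO.

\problem{EF-PO Existence}{Supplies and piecewise-linear valuations, possibly discontinuous, given by their rational breakpoints and coefficients.}{Is some allocation both EF and PO?}

Numbers are in binary unless stated otherwise.
Under \emph{unary encoding}, all supplies and breakpoints are integers written in unary.

As in~\cite{AHLZ}, piecewise-constant valuations take the higher value at a breakpoint.
We abbreviate ``one-breakpoint piecewise-constant'' to \emph{one-breakpoint}.
With two goods, such an agent has positive \emph{thresholds} $(a_i,b_i)$ and \emph{values} $(p_i,q_i)$, and
\[
v_i(x,y)=p_i\cdot\mathbf 1_{\{x\ge a_i\}}+q_i\cdot\mathbf 1_{\{y\ge b_i\}}.
\]
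She is \emph{served} on a good if she holds at least her threshold of it.

For piecewise-constant valuations, \emph{trimming} reduces every amount to the least amount that has the same value to its holder.
It preserves all utilities, and hence PO, and it preserves EF.
A positive amount of one good in a trimmed bundle is called a \emph{piece}.

\begin{lemma}\label{lem:member}
\EFPO{} is in $\Sig$.
For fixed $m$, piecewise-constant valuations and unary encoding, it is in NP.
\end{lemma}

\begin{proof}
Consider two allocations $A,A'$.
Fix the linear segment on which each of their coordinates lies, and fix an agent who gains in~$A'$.
Domination of $A$ by $A'$ is then a system of weak and strict linear inequalities.
By Motzkin's transposition theorem (see~\cite{Schrijver}), its solvability in $A'$ is equivalent to a family of linear inequalities in $A$, one for each extreme ray of the cone of multipliers that eliminate~$A'$.
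Each of these has polynomial bit size.
EF is also a Boolean combination of linear inequalities of polynomial size.
Hence the EF and PO allocations form a union of bounded, relatively open faces of an arrangement of hyperplanes, each hyperplane having polynomial size.
Every such face contains the barycentre of at most $nm+1$ of its vertices, which is a point of polynomial size.
We guess this point and check EF.
Checking PO is in coNP, since domination can be verified by guessing the segments and solving a linear program.

For the second claim, take an EF and PO allocation and, for each good, replace the fractional parts of the $n$ amounts by their average.
This changes no agent's value for any bundle and makes all amounts multiples of $1/n$, so the allocation can be guessed.
To test PO, process the agents one at a time and offer each the trimmed bundles that give her at least her current utility.
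Record the reachable total amounts of the goods, and whether anyone has gained.
This dynamic program has $2\prod_k(K_k+1)$ states per agent.
\end{proof}

Our hardness results extend to more goods.
Add a good of supply $n$ for which everyone has threshold~$1$ and value~$1$.
Every PO allocation gives each agent one unit of it, so the answer does not change.

We use the following problem, which is $\Sig$-complete~\cite{EW}; this formulation is from~\cite{CCLW}.

\problem{Subset-Sum-Interval}{Positive integers $x_1,\dots,x_k$, $R$ and $r$, with $r\le k$.}{Is there $s\in\{0,\dots,2^r-1\}$ such that $R+s$ is not a subset sum of $x_1,\dots,x_k$?}

\begin{lemma}\label{lem:gap}
From an instance of \textsc{Subset-Sum-Interval}, one can compute in polynomial time integers $T>0$ and $w_1,\dots,w_\ell\ge2^{r+1}$, with $\ell\ge r$, such that for every $s\in\{0,\dots,2^r-1\}$:
\begin{enumerate}[label=(\roman*)]
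\item $T+2s$ is a subset sum of the $w_j$;
\item $T+2s-1$ is a subset sum of the $w_j$ if and only if $R+s$ is a subset sum of the $x_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z=2(\sum_jx_j+R+2^r)$, $Y=(k+2)Z$ and $T=rY$.
The $w_j$ form three groups:
\begin{itemize}
\item the numbers $Y+2^{i+1}$ for $0\le i<r$, and $r$ copies of $Y$;
\item the numbers $Z+2x_j$ for $j\in[k]$, and $k$ copies of $Z$;
\item the number $T-kZ-2R-1$, which is at least $Z$ and is the only odd one.
\end{itemize}
For (i), choose $r$ numbers from the first group according to the binary digits of~$s$.
For (ii), a subset with sum $T+2s-1$ must contain the odd number, and its other members must sum to $kZ+2(R+s)$.
This is less than $Y$, so they belong to the second group.
Since $2(R+s)<Z$ and $2\sum_jx_j<Z$, there are exactly $k$ of them, and the $x_j$ involved sum to $R+s$.
Conversely, any such set of $x_j$ can be padded with copies of~$Z$.
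\end{proof}

Call $s\in\{0,\dots,2^r-1\}$ a \emph{gap} if $T+2s-1$ is not a subset sum of the $w_j$.
By Lemma~\ref{lem:gap}, it is $\Sig$-hard to decide whether a gap exists.
We write $w(J)=\sum_{j\in J}w_j$ and $W=w([\ell])$.

\section{Two Goods with One-Breakpoint Valuations}\label{sec:two}

\subsection{Binary Encoding}

We begin with the lower bound.

\begin{theorem}\label{thm:two}
For every fixed $m\ge2$, \EFPO{} is $\Sig$-complete, even for one-breakpoint valuations with all values in $\{1,2\}$.
\end{theorem}

The reduction uses a gadget that we will need again in Section~\ref{sec:strong}.
It contains agents who would gain from a very small amount of a good, but who cannot receive that amount without being envied.
An EF and PO allocation must then make it impossible for the remaining agents to release this amount by rearranging their bundles.

A \emph{base instance} consists of \emph{base agents} with piecewise-constant valuations for $g_1,g_2$, and capacities $C_1,C_2\ge0$.
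A \emph{division} gives the base agents trimmed bundles within these capacities.
Its \emph{leftover} $(\rho_1,\rho_2)$ is the unused capacity.
A division is \emph{adequate} if every base agent's utility is at least the largest value she can obtain from a single good.
It is \emph{stable} if
\begin{enumerate}[label=(S\arabic*)]
\item it is adequate, and no base agent envies another; and
\item every division that gives all base agents at least the same utilities gives them exactly the same utilities, and has $\rho_1<1$ and $\rho_2<2$.
\end{enumerate}

Let $H$ be the least integer exceeding the sum of $C_1+C_2+6$ and all breakpoints of all base agents.
The \emph{guarded instance} has supplies $K_1=2H+1+C_1$ and $K_2=2H+2+C_2$.
Its agents are the base agents and the following six \emph{guards}.
\begin{center}
\begin{tabular}{@{}lccc@{}}
\toprule
Guards & Thresholds & Values & Intended bundle\\
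\midrule
two $g_1$-claimants & $(1,H)$ & $(1,2)$ & $(0,H)$\\
one $g_1$-watcher & $(1,H)$ & $(2,1)$ & $(1,0)$\\
two $g_2$-claimants & $(H,2)$ & $(2,1)$ & $(H,0)$\\
one $g_2$-watcher & $(H,2)$ & $(1,2)$ & $(0,2)$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{lem:guard}
The guarded instance has an EF and PO allocation if and only if the base instance has a stable division.
\end{lemma}

\begin{proof}
Take an EF and PO allocation and trim it.
If no guard held $H$ units of $g_2$, then less than $H$ of $g_2$ would be in use, and a $g_1$-claimant could be served on $g_2$ at no cost to anyone.
So some guard holds $H$ units of~$g_2$.
By EF, both $g_1$-claimants are served on~$g_2$.
As $K_2<3H$, the $g_1$-watcher is not, and her utility is at most~$2$.
Hence neither $g_1$-claimant is served on $g_1$, for the watcher would value that bundle at~$3$.
By the same argument, both $g_2$-claimants hold $(H,0)$ and the $g_2$-watcher is not served on~$g_1$.

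Nobody envies the bundles $(H,0)$ and $(0,H)$.
Thus the watchers hold their intended bundles, and the base agents hold a division satisfying (S1).
A violation of (S2) would let a base agent or a claimant gain while nobody loses.
So the division is stable.

Conversely, extend a stable division by the intended bundles.
Add the leftover of each good to a piece of size $H$ of that good; this changes no value.
Each guard has utility~$2$.
A bundle is worth more to her only if it contains $H$ units of one good and a positive amount of the other, and there is no such bundle.
Base agents envy nobody, by (S1).
Now consider a trimmed partial allocation in which nobody loses.
Every guard keeps her intended piece, so the base agents hold a division.
By (S2), no base agent gains, and the leftover is too small for a second piece of any guard.
Hence the allocation is PO.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
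By Lemma~\ref{lem:member} and the remark after it, it suffices to prove hardness for $m=2$.
Take the numbers of Lemma~\ref{lem:gap}.
For $0\le i<r$, let $\delta_i=1-i/r$ and $e_i=2^{i+1}$.
Put $\delta=\sum_i\delta_i$ and $E=\sum_ie_i=2^{r+1}-2$.
The base agents are as follows.
\begin{center}
\begin{tabular}{@{}lcc@{}}
\toprule
Agent & Thresholds & Values\\
\midrule
selector $P_i$, for $0\le i<r$ & $(\delta_i,e_i)$ & $(2,1)$\\
selector $P'_i$, for $0\le i<r$ & $(e_i,\delta_i)$ & $(1,2)$\\
number agent $j\in[\ell]$ & $(w_j,w_j)$ & $(1,1)$\\
\bottomrule
\end{tabular}
\end{center}
The capacities are $C_1=\delta+E+T$ and $C_2=\delta+W-T+1$.
By Lemma~\ref{lem:guard}, it suffices to show that a stable division exists if and only if a gap exists.

In an adequate division, each $P_i$ is served on $g_1$, each $P'_i$ on $g_2$, and each number agent on at least one good.
Call any further piece an \emph{extra}.
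The total size of the extras plus $\rho_1+\rho_2$ equals $E+1$.
Since $w_j>E+1$, only selectors have extras.
It follows that $\rho_1$ and $\rho_2$ are integers with an odd sum.

Suppose the extras total exactly~$E$.
Then those on $g_2$ total $2s$ for some $s\in\{0,\dots,2^r-1\}$, and those on $g_1$ total $E-2s$.
If $J$ is the set of number agents served on $g_1$, the leftover is
\begin{equation}\label{eq:left}
(\rho_1,\rho_2)=\bigl(T+2s-w(J),\ w(J)-T-2s+1\bigr).
\end{equation}

Consider a stable division.
Applying (S2) to the division itself shows that its leftover is $(0,1)$, so its extras total $E$ and define a number~$s$.
If some set $J$ had $w(J)=T+2s-1$, rearranging the number agents would preserve all utilities and leave $(1,0)$, contrary to (S2).
So $s$ is a gap.

Conversely, let $s$ be a gap.
For each $i$, give an extra to $P_i$ if $2^i$ occurs in the binary expansion of $s$, and to $P'_i$ otherwise.
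Choose $J$ with $w(J)=T+2s$.
By~\eqref{eq:left}, this defines an adequate division.
The only bundles containing both goods are those of selectors with an extra.
Such a bundle meets both thresholds of no other base agent, because the selectors' threshold pairs are pairwise incomparable and $\delta_i\le1<w_j$.
Thus (S1) holds.

A division in which no base agent loses is adequate and retains all these extras.
They total $E$, and a further extra would have size at least~$2$, so there is no further extra and nobody gains.
By~\eqref{eq:left} and because $s$ is a gap, the leftover is $(0,1)$.
Thus (S2) holds.
\end{proof}

\subsection{Unary Encoding}

The thresholds above are exponentially large.
The next theorem shows that this cannot be avoided unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:alg}
Consider two goods with integer supplies at most $K$, and one-breakpoint valuations with integer thresholds.
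In time polynomial in $K$ and the input length, one can find an EF and PO allocation or decide that none exists.
\end{theorem}

If an agent has value zero for a good, we give her value~$1$ and the unattainable threshold $K+1$ instead.
So assume $p_i,q_i>0$ for all~$i$.

Handing out a leftover can create envy.
We first show that, with two goods, there is always a way to avoid this.

\begin{lemma}\label{lem:complete}
A trimmed partial allocation that is EF and PO can be extended in polynomial time to an EF and PO allocation.
\end{lemma}

\begin{proof}
Every extension is PO, so we only need to preserve EF.
Let the integers $\rho_1,\rho_2$ be the unallocated amounts.
By PO, an agent not served on $g_k$ has threshold at least $\rho_k+1$ for it.
Thus an amount of at most $\rho_k+\frac12$ of $g_k$ has positive value only to agents already served on~$g_k$.

If some agent holds nothing, give her both leftovers.
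If everyone is served on one of the goods, give both leftovers to an agent not served on the other, or to anyone if there is no such agent.
In these cases, each agent's value for the new bundle comes only from goods on which she is served, so there is no envy.

Otherwise, nobody holds an empty bundle, and the sets $X$ and $Y$ of agents served only on $g_1$ and only on $g_2$ are both non-empty.
Choose $i\in X$ with least $a_i$ and $j\in Y$ with least $b_j$.
Let $\xi=\min\{\rho_1,a_i-\frac12\}$ and $\zeta=\min\{\rho_2,b_j-\frac12\}$, and set
\[
A_i=(a_i+\rho_1-\xi,\ \zeta),\qquad A_j=(\xi,\ b_j+\rho_2-\zeta).
\]
The amount $\zeta$ of $g_2$ is worthless to all agents in $X\cup Y$.
The first coordinate of $A_i$ is either unchanged or equal to $\rho_1+\frac12$.
Hence no agent in $X\cup Y$ envies~$i$, and symmetrically none envies~$j$.
All other agents are served on both goods and envy nobody.
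\end{proof}

Next we describe the EF partial allocations.
Fix $\alpha,\beta\in\{0,\dots,K\}$.
Call agent $i$ \emph{inner} if $a_i\le\alpha$ and $b_i\le\beta$, and \emph{outer} otherwise.
A set $D$ of inner agents is \emph{closed} if $j\in D$, $a_i\le a_j$ and $b_i\le b_j$ imply $i\in D$.
A trimmed partial allocation has \emph{type} $(\alpha,\beta,D)$ if
\begin{itemize}
\item each outer agent $i$ is served on $g_1$ exactly when $a_i\le\alpha$, and on $g_2$ exactly when $b_i\le\beta$;
\item each agent in $D$ is served on both goods;
\item each other inner agent $i$ holds a single piece, of value $\max\{p_i,q_i\}$.
\end{itemize}

\begin{lemma}\label{lem:type}
A trimmed partial allocation is EF if and only if it has a type $(\alpha,\beta,D)$ with $D$ closed.
\end{lemma}

\begin{proof}
Suppose it is EF.
Let $\alpha$ and $\beta$ be the largest amounts of $g_1$ and $g_2$ held by anyone, and let $D$ be the set of agents served on both goods.
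An agent with $a_i>\alpha$ is not served on $g_1$, and an agent with $a_i\le\alpha$ has utility at least $p_i$ by EF.
The analogous statements hold for $g_2$, and together they give the three conditions.
EF also forces $D$ to be closed.

Conversely, suppose it has such a type.
If a bundle meets both thresholds of agent $i$, its holder is in $D$, and so $i\in D$.
If it meets only her threshold for $g_1$, then $a_i\le\alpha$ and her utility is at least~$p_i$.
The case of $g_2$ is symmetric.
\end{proof}

For fixed $\alpha,\beta$, the set $D$ determines the utility vector, which we denote by $u(D)$.
We seek a closed set $D$ whose type is realized by some partial allocation and for which $u(D)$ is undominated.

Number the inner agents $1,\dots,h$ in lexicographically non-decreasing order of $(a_i,b_i)$.
For a \emph{cut} $c\in\{0,\dots,h\}$, let
\[
\theta_c=\max\bigl(\{0\}\cup\{b_j: j\in D,\ j>c\}\bigr).
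\]
At this cut, an inner agent $i$ is \emph{left} if $i\le c$, and \emph{right} if $i>c$ and $b_i\le\theta_c$.
All remaining agents, inner or outer, are \emph{open}.
No open agent belongs to~$D$.
The \emph{standard bundle} of a left or right agent consists of both pieces if she is in~$D$.
Otherwise it is her more valuable piece, with ties broken towards $g_1$ for left agents and towards $g_2$ for right agents.

\begin{lemma}\label{lem:exchange}
Let $D$ be closed.
\begin{enumerate}[label=(\roman*)]
\item If some trimmed partial allocation has type $(\alpha,\beta,D)$, then for some cut there is one in which all left and right agents hold their standard bundles.
\item If some trimmed partial allocation dominates $u(D)$, then for some cut there is one in which all left and right agents hold their standard bundles, except that at most one of them, not in $D$, holds both pieces.
\end{enumerate}
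\end{lemma}

\begin{proof}
In (ii), fix an agent $k$ who gains.
If $k$ is inner, then $k\notin D$ and she holds both pieces.
Return every other inner agent to her utility in $u(D)$, removing a piece if necessary.
In (i), there is no agent~$k$.

Call an inner agent $i\ne k$ \emph{neutral} if $i\notin D$ and $p_i=q_i$.
A neutral agent holds one piece.
The bundles of all other inner agents except $k$ are determined by their utilities, and are standard whenever these agents are left or right.

Suppose that a neutral agent $i$ is served on $g_2$, a neutral agent $j$ is served on $g_1$, and $a_i\le a_j$ and $b_i>b_j$.
Then serve $i$ on $g_1$ and $j$ on $g_2$ instead.
Utilities are unchanged, the use of $g_1$ does not increase, and the use of $g_2$ decreases.
Repeat until no such pair remains.

Let $c+1$ be the first neutral agent served on $g_2$, and let $c=h$ if there is none.
At cut $c$, all neutral left agents are served on~$g_1$.
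Let $j$ be a neutral right agent, so that $c<h$.
We have $c+1\notin D$, and every later agent has a $g_1$-threshold of at least $a_{c+1}$.
Since $D$ is closed, it follows that $b_{c+1}>\theta_c\ge b_j$.
Also $a_{c+1}\le a_j$.
As no exchange is possible, $j$ is served on~$g_2$.
\end{proof}

We are now ready to give the algorithm.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We try all $(K+1)^2$ pairs $\alpha,\beta$; fix one.
The \emph{summary} of a set of agents holding standard bundles consists of four numbers.
For each good, it records the total amount they hold, and the least threshold among those not served on it ($\infty$ if there is none).
The \emph{state} of $D$ at cut $c$ consists of $\theta_c$, the summary of the left agents, and the summary of the right agents.
Its nine entries lie in $\{0,\dots,nK\}\cup\{\infty\}$.

Call a cut \emph{feasible} if it admits a partial allocation as in Lemma~\ref{lem:exchange}(i), and \emph{improvable} if it admits one as in Lemma~\ref{lem:exchange}(ii).
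Both properties depend only on the cut and its state.
Indeed, $c$ and $\theta_c$ determine the open agents, and the utilities of these agents do not otherwise depend on~$D$.
The left and right agents matter only through the amounts they use and the smallest additional piece of each good that benefits one of them.
Both properties can therefore be tested in time polynomial in $n$ and $K$, by running the dynamic program of Lemma~\ref{lem:member} over the permitted bundles of the open agents.

By Lemmas~\ref{lem:complete}--\ref{lem:exchange}, it remains to find a closed set $D$ for which some cut is feasible and no cut is improvable.
Let $d_c\in\{0,1\}$ indicate whether $c\in D$.
The set $D$ is closed if and only if
\begin{enumerate}[label=(\alph*)]
\item $b_c>\theta_c$ whenever $d_c=0$; and
\item $d_{c-1}=d_c$ whenever agents $c-1$ and $c$ have identical thresholds.
\end{enumerate}
This is because $(a_i,b_i)\le(a_j,b_j)$ coordinatewise implies that $i<j$ or that the two pairs are identical.

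The states of a closed set obey two recurrences.
\begin{itemize}
\item \emph{Forward.} The left summary at $c$ is obtained from that at $c-1$ by adding agent $c$, whose standard bundle is determined by~$d_c$.
\item \emph{Backward.} If $d_c=0$, then by (a), $\theta$ and the right summary are the same at $c-1$ as at~$c$.
If $d_c=1$, then $\theta_{c-1}=\max\{\theta_c,b_c\}$.
The right agents at $c-1$ are then those at $c$, agent $c$ herself, and all $i>c$ with $\theta_c<b_i\le\theta_{c-1}$.
None of the latter is in $D$, so their standard bundles are known.
\end{itemize}

Build a directed graph with layers $0,\dots,h$.
A node in layer $c$ is a candidate state, together with a bit $d_c$ if $c\ge1$.
In layer $0$, the left summary must be that of the empty set.
In layer $h$, the right summary must be that of the empty set, and $\theta_h=0$.
Join nodes in consecutive layers when they satisfy both recurrences, (a) and (b).
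By forward induction for the left summaries and backward induction for the other entries, the paths from layer $0$ to layer $h$ correspond exactly to the closed sets, each with its true states.

Delete all improvable nodes, and search for a path from layer $0$ to layer $h$ through a feasible node.
The graph has size polynomial in $n$ and~$K$.
If such a path exists, its bits give $D$, the feasibility test gives an EF and PO partial allocation, and Lemma~\ref{lem:complete} completes it.
If there is no such path for any $\alpha,\beta$, then no EF and PO allocation exists.
\end{proof}

\section{Three Goods or Two Breakpoints}\label{sec:strong}

The algorithm relies on the fact that the agents served on both goods form a closed set in a two-dimensional order.
A third good or a second breakpoint removes this restriction.

\begin{theorem}\label{thm:strong}
Under unary encoding, \EFPO{} is NP-complete in each of the following cases:
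\begin{enumerate}[label=(\Alph*)]
\item any fixed $m\ge3$ and one-breakpoint valuations;
\item any fixed $m\ge2$ and piecewise-constant valuations with at most two breakpoints.
\end{enumerate}
\end{theorem}

For (A), we extend the guarded instance by a good~$g_3$.
Every agent has value~$1$ for it and an integer threshold, called her \emph{tag}.
All guards have the largest tag, and the supply of $g_3$ is the sum of the tags.

\begin{lemma}\label{lem:tag}
Lemma~\ref{lem:guard} remains true with tags, where envy in (S1) is evaluated with every agent holding exactly her tag of~$g_3$.
\end{lemma}

\begin{proof}
An allocation is PO if and only if it gives everyone exactly her tag and is PO on $g_1,g_2$.
In such an allocation, $g_3$ has no effect on the envy of $i$ towards $j$ if the tag of $j$ is at least that of~$i$.
Otherwise it reduces this envy by~$1$.
Apart from envy between base agents, the forward direction of Lemma~\ref{lem:guard} uses only envy towards guards, which is unaffected.
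In the converse direction, tags create no new envy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Membership is Lemma~\ref{lem:member}, and it suffices to prove hardness for $m=3$ in (A) and $m=2$ in (B).
We reduce from \textsc{Vertex Cover}~\cite{GJ}: does a given graph, with vertex set $[\nu]$ and $\mu\ge1$ edges, have a vertex cover of size at most $k$, where $k\in[\nu]$?

Let $\sigma_v=v+2\nu v^2$.
For $u\ne v$, the sum $\sigma_u+\sigma_v$ determines $u+v$ and $u^2+v^2$, and hence $\{u,v\}$.
Put
\[
M=\mu+2,\qquad Z=2(k+1)\sigma_\nu,\qquad Q=k(Z+\sigma_\nu),
\]
and note that $(k+1)(Z-\nu)>Q$.
Give vertex $v$ the weight $w_v=M(Z+\sigma_v)$, and edge $e=\{u,v\}$ the weight $w_e=w_u+w_v-1$.
Since $Z>2\sigma_\nu$, a set of vertices of total weight $w_u+w_v$ has exactly two elements, and so equals $\{u,v\}$.
Every edge weight exceeds every vertex weight, and all weights are below $3MZ$.

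The base agents are the following.
\begin{itemize}
\item Each \emph{edge agent} $e$ has thresholds $(w_e,w_e)$ and values $(1,1)$.
\item Each \emph{filler} $i\in[Q]$ has thresholds $(3MZ+i,\,M)$ and values $(2,1)$.
\item In case (A), each \emph{vertex agent} $v$ has thresholds $(w_v,w_v)$, values $(1,1)$ and tag $\nu+1-v$.
All other agents have tag~$\nu$.
We put $y_v=w_v$.
\item In case (B), we put $y_v=M(Z-v)$.
Vertex agent $v$ has threshold $w_v$ and value~$2$ for~$g_1$.
Her value for $g_2$ rises to $1$ at $y_v$ and to $2$ at~$w_v$.
\end{itemize}
The capacities are
\[
C_1=\sum_vw_v+\sum_{i\in[Q]}(3MZ+i),\qquad C_2=\sum_ew_e+MQ+1.
\]
The number of agents and all numbers in the guarded instance are polynomially bounded integers.
By Lemmas~\ref{lem:guard} and~\ref{lem:tag}, it suffices to show that a stable division exists if and only if a cover of size at most $k$ exists.

In an adequate division, each filler is served on $g_1$, and each vertex or edge agent holds a piece whose size is her weight.
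Again call any further piece an \emph{extra}.
An extra has size $M$ for a filler, $w_e$ for edge agent $e$, and $y_v$ or $w_v$ for vertex agent~$v$.
Moreover,
\begin{equation}\label{eq:extras}
(\text{total size of the extras})+\rho_1+\rho_2=MQ+1.
\end{equation}

\paragraph{From a stable division to a cover.}
By (S2) and integrality, $\rho_1=0$ and $\rho_2\in\{0,1\}$.
If $f$ edge agents have extras, then~\eqref{eq:extras} gives $\rho_2\equiv f+1\pmod M$.
As $1\le f+1<M$, we get $f=0$ and $\rho_2=1$.
So the extras total $MQ$.
Let $F$ be the set of vertex agents with an extra.
Each of their extras has size at least $M(Z-\nu)$, so $|F|\le k$.

Serve all vertex agents outside $F$ on $g_1$ and all edge agents on~$g_2$.
This preserves utilities and leaves $(0,1)$.
If an edge $e=\{u,v\}$ had no endpoint in $F$, we could then move $u$ and $v$ to $g_2$ and $e$ to~$g_1$.
This would leave $(1,0)$, contrary to (S2).
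Hence $F$ is a cover.

\paragraph{From a cover to a stable division.}
Let $F$ be a cover with $|F|\le k$.
Give $(w_v,y_v)$ to each $v\in F$, $(w_v,0)$ to each other vertex agent, and $(0,w_e)$ to each edge agent.
Serve all fillers on $g_1$, and give extras to the first $Q-\sum_{v\in F}y_v/M$ of them; this number is an integer between $0$ and~$Q$.
The division is adequate, and its extras total $MQ$.

By adequacy, only a bundle containing both $g_1$ and $g_2$ can be envied.
Such a bundle of a filler has too little $g_2$ for every vertex or edge agent, and too little $g_1$ for every filler without an extra.
The bundle of $v\in F$ has too little $g_1$ for fillers, edge agents and vertex agents $u>v$.
Finally, let $u<v$.
In case (A), $v$ has a smaller tag than $u$, which cancels the envy of at most~$1$.
In case (B), $y_v<y_u$, so the bundle has too little $g_2$ for~$u$.
Thus (S1) holds.

Consider a division in which no base agent loses.
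Every agent with an extra retains one at least as large.
Creating or enlarging an extra would add at least $2$ to their total, which~\eqref{eq:extras} forbids.
So nobody gains, and $\rho_1+\rho_2=1$.
The division arises from ours by moving a set $U$ of vertex agents outside $F$ to $g_2$ and a set $L$ of edge agents to~$g_1$.
Then $\rho_1=w(U)-w(L)\equiv|L|\pmod M$.
If $\rho_1=1$, then $L$ consists of a single edge $\{u,v\}$ and $w(U)=w_u+w_v$.
This gives $U=\{u,v\}$, which is impossible because $F$ is a cover.
So the leftover is $(0,1)$, and (S2) holds.
\end{proof}

\section{Nearly Linear Valuations}\label{sec:linear}

The valuations used so far have jumps and flat segments.
We now show that $\Sig$-hardness requires neither.

\begin{theorem}\label{thm:linear}
Fix a rational $\varepsilon\in(0,1)$.
\EFPO{} is $\Sig$-complete for two goods of unit supply, even if
\begin{enumerate}[label=(\roman*)]
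\item all valuations are continuous and piecewise-linear, with all slopes in $[1-\varepsilon,1+\varepsilon]$;
\item every valuation of $g_1$ has at most ten breakpoints; and
\item every valuation of $g_2$ is concave and has at most one breakpoint.
\end{enumerate}
\end{theorem}

In the construction, shallow bumps in the valuations of $g_1$ confine each agent to a few amounts of that good, while $g_2$ acts as money.
Two special agents $\mathsf a$ and $\mathsf b$ have two ways of sharing their part of $g_1$ without envy.
Starting from either, both can gain by switching to the other and exchanging money.
An EF and PO allocation exists only if the remaining agents can obstruct the switch.

\paragraph{Construction.}
Take the numbers of Lemma~\ref{lem:gap}.
There are $n=r+\ell+3$ agents: $r$ selectors, $\ell$ number agents, a bank, $\mathsf a$ and~$\mathsf b$.
Put
\[
G=W+T+2^{r+1},\qquad H=10n^2,\qquad \kappa=\frac\varepsilon2,\qquad \eta=\frac{\varepsilon}{9nH},\qquad \Lambda=\frac{10nH}{\kappa}.
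\]
Assign the offsets $4G,8G,\dots,4(r+\ell)G$ to the selectors and number agents, one each.
Write $o_i$ for the offset of selector $i$, $o'_j$ for that of number agent $j$, and $O$ for the sum of all offsets.
Each agent has up to three integer \emph{sites}, and each site has a \emph{height} and a \emph{rate}.
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
Agent & Sites & Heights & Rates\\
\midrule
selector $i$, for $0\le i<r$ & $o_i-2^{i+1},\ \ o_i$ & $H,\ \ H$ & $1,\ \ 1+\eta$\\
number agent $j\in[\ell]$ & $o'_j,\ \ o'_j+w_j$ & $H,\ \ H$ & $1,\ \ 1$\\
bank & $-O-T$ & $H$ & $1$\\
$\mathsf a$ & $-G,\ \ 0,\ \ G+1$ & $H-1,\ \ H+2,\ \ H$ & $1,\ \ 1,\ \ 1+\eta$\\
$\mathsf b$ & $-G,\ \ 0,\ \ G+1$ & $H+2,\ \ H,\ \ H+1$ & $1,\ \ 1+\eta,\ \ 1+\eta$\\
\bottomrule
\end{tabular}
\end{center}
Only $\mathsf a$ and $\mathsf b$ have sites in common.
Let $B=\Lambda(2+\max|\pi|)$, where $\pi$ ranges over all sites.
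Each good has supply $nB$.

For an agent $i$, let $h_i(\pi)$ be the height of her site $\pi$, and define
\[
\varphi_i(z)=\max\Bigl\{0,\ \max_{\pi\text{ a site of }i}\bigl(h_i(\pi)-\kappa|z-\Lambda\pi|\bigr)\Bigr\}.
\]
The interval around $\Lambda\pi$ on which $\varphi_i$ is positive is the \emph{bump} of~$\pi$.
Its radius is at most $2H/\kappa=\Lambda/(5n)$.

For the bank and the number agents, let $F_i(y)=y$.
For each other agent, choose a half-integer $k_i$ above her sites of rate $1$ and below her sites of rate $1+\eta$, and let
\[
F_i(y)=y+\eta\min\{y,\ B-\Lambda k_i\}.
\]
These functions are defined on all of $\mathbb R$.
The valuations are
\[
v_i(g_1,x)=F_i(2B)-F_i(2B-x)+\varphi_i(x-B),\qquad v_i(g_2,y)=F_i(y).
\]
They vanish at $0$ and satisfy (i)--(iii).
Dividing all amounts and values by $nB$ gives unit supplies without changing any slope.

Write a bundle as $(B+z,\ B-z+t)$, and call $t$ its \emph{transfer}.
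Non-negative bundles form an allocation exactly when $\sum_iz_i=\sum_it_i=0$.
After subtracting the constant $F_i(2B)$, agent $i$ values a bundle at
\begin{equation}\label{eq:U}
U_i(z,t)=F_i(B-z+t)-F_i(B-z)+\varphi_i(z)=\lambda t+\varphi_i(z),
\end{equation}
where $\lambda\in[1,1+\eta]$ depends on $i,z,t$.
When $|t|\le3nH$, we have two further facts:
\begin{enumerate}[label=(U\arabic*)]
\item $|U_i(z,t)-t-\varphi_i(z)|\le\frac13$.
\item If $z$ lies in the bump of a site of $i$, then \eqref{eq:U} holds with $\lambda$ equal to the rate of that site.
\end{enumerate}
Fact (U2) holds because $\Lambda/(5n)+3nH<\Lambda/2$, so the breakpoint of $F_i$ is not crossed.
By the choice of $B$, the bundles in (U2) are non-negative.

A \emph{configuration} is a choice of one site $\pi_i$ per agent with $\sum_i\pi_i=0$.
For any choice of sites, let $s$ be the sum of $2^i$ over the selectors at their lower site, and let $J$ be the set of number agents at their upper site.
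The sum of the sites is
\[
w(J)-2s-T+\pi_{\mathsf a}+\pi_{\mathsf b},\qquad\text{where }|w(J)-2s-T|<G.
\]
The configurations are therefore of exactly two kinds:
\begin{itemize}
\item \emph{even:} $\pi_{\mathsf a}=\pi_{\mathsf b}=0$ and $w(J)=T+2s$;
\item \emph{odd:} $\{\pi_{\mathsf a},\pi_{\mathsf b}\}=\{-G,G+1\}$ and $w(J)=T+2s-1$.
\end{itemize}
Every $s$ has an even configuration, and $s$ has an odd configuration exactly when it is not a gap.
If every $z_i$ in an allocation lies in a bump of agent $i$, then the corresponding sites form a configuration, since their sum is an integer of absolute value at most $\frac15$.

\begin{lemma}\label{lem:sites}
In an EF and PO allocation, $|t_i|\le2nH$ for all $i$, and there is a configuration $\pi$ with $z_i=\Lambda\pi_i$ for all~$i$.
\end{lemma}

\begin{proof}
Some bundle has a non-negative transfer, so EF and~\eqref{eq:U} give $U_i(z_i,t_i)\ge0$ for all~$i$.
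Hence $t_i\ge-(H+2)$.
As the transfers sum to zero, $|t_i|\le n(H+2)\le2nH$.

Suppose $\varphi_j(z_j)=0$ for some~$j$.
Move all agents to the centres of the bumps of an even configuration; all its heights are at least~$H$.
Raise $t_i$ by $3$ for each $i\ne j$, and lower $t_j$ by $3(n-1)$.
By (U1), each $i\ne j$ gains at least $3-2-\frac23>0$, and $j$ gains at least $H-3n-\frac23>0$.
This contradicts PO.

So every $z_i$ lies in a bump, and the sites form a configuration~$\pi$.
Replacing each $z_i$ by $\Lambda\pi_i$ and keeping the transfers gives an allocation.
By (U2), every agent whose bundle changes gains.
By PO, no bundle changes.
\end{proof}

Let $\gamma=1/(1+\eta)<1$.
To give $\mathsf a$ and $\mathsf b$ the utilities $H+u_{\mathsf a}$ and $H+u_{\mathsf b}$ at the centres of their bumps, we need the transfers
\begin{equation}\label{eq:cost}
\begin{aligned}
&u_{\mathsf a}-2\ \text{ and }\ \gamma u_{\mathsf b}&&\text{at }(\pi_{\mathsf a},\pi_{\mathsf b})=(0,0),\\
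&\gamma u_{\mathsf a}\ \text{ and }\ u_{\mathsf b}-2&&\text{at }(\pi_{\mathsf a},\pi_{\mathsf b})=(G+1,-G),
\end{aligned}
\end{equation}
provided that these lie in the range of (U2).
The first total minus the second equals $(1-\gamma)(u_{\mathsf a}-u_{\mathsf b})$.

\begin{lemma}\label{lem:sound}
If an EF and PO allocation exists, then a gap exists.
\end{lemma}

\begin{proof}
Take the configuration from Lemma~\ref{lem:sites} and its number~$s$.
Let $H+u_{\mathsf a}$ and $H+u_{\mathsf b}$ be the utilities of $\mathsf a$ and~$\mathsf b$.
Then $|u_{\mathsf a}|,|u_{\mathsf b}|\le2nH+3$, so~\eqref{eq:cost} applies.

If we pass to another configuration with the same $s$, all agents other than $\mathsf a$ and $\mathsf b$ keep their utilities with unchanged transfers.
If $\mathsf a$ and $\mathsf b$ need a smaller total transfer there, some of $g_2$ is released.
This contradicts PO, since valuations are strictly increasing.
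We distinguish three cases.

\paragraph{Case 1: $(\pi_{\mathsf a},\pi_{\mathsf b})=(-G,G+1)$.}
The two agents do not envy each other, so
\[
t_{\mathsf a}-1\ge(1+\eta)t_{\mathsf b}\qquad\text{and}\qquad(1+\eta)t_{\mathsf b}+1\ge t_{\mathsf a}+2.
\]
Adding these gives $0\ge2$, a contradiction.

\paragraph{Case 2: $(\pi_{\mathsf a},\pi_{\mathsf b})=(G+1,-G)$.}
Agent $\mathsf b$ values the bundle of $\mathsf a$ at $H+u_{\mathsf a}+1$, so EF gives $u_{\mathsf b}>u_{\mathsf a}$.
By~\eqref{eq:cost}, an even configuration with the same $s$ needs a smaller total transfer.
Such a configuration exists, a contradiction.

\paragraph{Case 3: $(\pi_{\mathsf a},\pi_{\mathsf b})=(0,0)$.}
The two agents hold the same amount of $g_1$, so EF gives $t_{\mathsf a}=t_{\mathsf b}$.
Hence $u_{\mathsf a}-u_{\mathsf b}=2-\eta t_{\mathsf a}>0$.
By~\eqref{eq:cost}, the sites $(G+1,-G)$ need a smaller total transfer.
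So no configuration with the same $s$ uses these sites, which means that $s$ is a gap.
\end{proof}

\begin{lemma}\label{lem:comp}
If a gap exists, then an EF and PO allocation exists.
\end{lemma}

\begin{proof}
Let $s$ be a gap.
Take an even configuration $\pi$ for $s$, and set $z_i=\Lambda\pi_i$.
A selector gets transfer $3$ at her upper site and $-3$ at her lower site.
The bank's transfer balances these, and all other transfers are zero.
Thus $|t_i|\le3r$, and every agent has utility at least $H-3r$.
Agents $\mathsf a$ and $\mathsf b$ hold identical bundles.
For any other pair of distinct agents $i,j$, we have $\varphi_i(z_j)=0$, so $U_i(z_j,t_j)\le6r<H-3r$.
Hence the allocation is EF.

Let $(z',t')$ be an allocation in which nobody loses.
By~\eqref{eq:U}, $t'_i\ge-(3r+2)\ge-3n$ for all $i$, and therefore $t'_i\le3n^2$.
It follows that $\varphi_i(z'_i)\ge H-3r-6n^2>0$.
So the $z'_i$ lie in the bumps of a configuration~$\pi'$.
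Let $\tau_i$ be the transfer that gives agent $i$ her original utility at $\Lambda\pi'_i$.
By (U2), $t'_i\ge\tau_i$, and the inequality is strict if $i$ gains.
Since $\sum_it'_i=\sum_it_i=0$, PO follows once we show that $\sum_i(\tau_i-t_i)\ge0$.
The contributions to this sum are as follows.
\begin{itemize}
\item The bank, the number agents, and the selectors who keep their site contribute~$0$.
\item A selector who moves up contributes $3(1-\gamma)$, and one who moves down contributes $3\eta\ge3(1-\gamma)$.
\item Agents $\mathsf a$ and $\mathsf b$ have $u_{\mathsf a}=2$ and $u_{\mathsf b}=0$.
Together they contribute $0$ at the sites $(0,0)$, $-2(1-\gamma)$ at $(G+1,-G)$, and $3-\gamma$ at $(-G,G+1)$.
\end{itemize}
If $\pi'$ is even, none of these contributions is negative.
If $\pi'$ is odd, then some selector has moved because $s$ is a gap, and the sum is at least $1-\gamma>0$.
\end{proof}

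The construction takes polynomial time, so Theorem~\ref{thm:linear} follows from Lemmas~\ref{lem:member}, \ref{lem:gap}, \ref{lem:sound} and~\ref{lem:comp}.

\section{Discussion}

We have classified \EFPO{} for piecewise-constant valuations, for every fixed number of goods and breakpoints, under both binary and unary encoding.
Unless $\mathrm P=\mathrm{NP}$, the only tractable case in this classification beyond a single good is that of two goods, one breakpoint and unary encoding.
With numbers in binary, the two-good problem remains $\Sig$-complete arbitrarily close to linear valuations.

Two questions remain.
In Theorem~\ref{thm:linear}, the valuations of the second good are concave with at most one breakpoint.
We do not know whether $\Sig$-hardness persists when they are exactly linear, which is the case of one non-linear good and a limited amount of money.
Also, our reductions depend on Pareto improvements that release only a tiny fraction of a good.
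It would be interesting to know whether the problem becomes tractable for a fixed number of goods if one only rules out improvements that leave a constant fraction of every good unused.

\end{document}
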